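\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym,mathrsfs}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newenvironment{proof}{\begin{trivlist}\item[\hspace{\labelsep}{\bf Proof.}]}{\hfill$\Box$\end{trivlist}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\env}{\mathscr E}

\title{\bf Networks of $M/M/1$ queues in two alternating environments and the hardness of their stability problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $M/M/1$ queue whose rates alternate according to a two-state Markov chain is stable exactly when its averaged arrival rate is below its averaged service rate. We show that, unless $\mathrm{P}=\mathrm{NP}$, this criterion has no polynomial-time extension to acyclic networks of such queues in which the routing alternates too. Deciding stability is coNP-hard, even if both switching rates equal 1 and all other rates are nonnegative integers bounded by a polynomial in the number of stations. For rates written in binary and any fixed $\delta>0$, the capacity of the network is NP-hard to approximate within a factor $2^{L^{1-\delta}}$, where $L$ is the input length. On the positive side, simulation gives the growth rate of the backlog of an acyclic network within $\varepsilon$, in a time polynomial in the number of stations, the total rate and $1/\varepsilon$. Neither of the last two quantities can be replaced by its logarithm unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
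\end{abstract}

\section{Introduction}

The simplest queue with fluctuating parameters is an $M/M/1$ system with rates $(\lambda_i,\mu_i)$ in environment $i=1,2$, where environment $i$ is left at rate $\eta_i>0$. It was introduced by Yechiali and Naor~\cite{YN}. Di Crescenzo {\em et al.}~\cite{DGKN} wrote its steady-state law as a generalized mixture of two geometric laws and developed its diffusion counterpart. The steady state exists if and only if
\begin{equation}
\eta_2(\mu_1-\lambda_1)+\eta_1(\mu_2-\lambda_2)>0 .
\label{crit}
\end{equation}

For a network of exponential servers in a fixed environment, stability is decided by the linear traffic equations of Jackson~\cite{Ja}. Criteria based on mean rates persist for stationary ergodic inputs (see Loynes~\cite{Lo}, and Baccelli and Foss~\cite{BF}). For Jackson networks in a random environment, product-form steady states are known under special relations among the rates (cf.\ Zhu~\cite{Zh}, and Krenzler {\em et al.}~\cite{KDO}). In other randomly switched systems, averaging is known to fail. Lawley {\em et al.}~\cite{LMR} found two linear differential equations that are stable, as is their average, but that blow up under switching at a suitable speed. Cappelletti {\em et al.}~\cite{CHX} obtained related examples for reaction networks.

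The closest computational lower bounds are due to Gamarnik~\cite{Ga}, and Gamarnik and Katz~\cite{GK}. They proved that stability is undecidable for constrained random walks and for multiclass queueing systems with priorities. The networks of \cite{GK} simulate a counter machine by means of deterministic times, priority rules and finite buffers. Simulation-based tests for instability were studied by Mandjes {\em et al.}~\cite{MPW}. We know of no earlier hardness result for the stability of single-class exponential networks driven by an autonomous finite environment.

\subsection{Motivations}

A main conclusion of \cite{DGKN} is that switching can stabilize an overloaded queue, and (\ref{crit}) says exactly when it does. We ask how far such a criterion can be extended when several of these queues share the environment and feed one another.

We keep all the other features of the model. There is one class of customers, each station has one exponential server and unlimited waiting room, and the environment has two states and ignores the queues. We also exclude feedback. The only addition is that the destination of a served customer may depend on the current environment, as happens when traffic is diverted during a repair period.

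These networks have none of the devices used in \cite{GK}. They are monotone, and they never amplify a perturbation: one additional customer remains at most one additional customer forever. Nevertheless, their stability problem is hard. The reason is that the environment acts both as a clock and as a source of randomness common to all stations.

\subsection{Plan of the paper}

In Section~\ref{s2} we define the model. The closed form of \cite{DGKN} shows that two stations, the first with positive rates, are stable whenever the two frozen networks and the averaged network are stable. An example shows that this fails for three stations.

In Section~\ref{s3} we associate a network with each instance of the hitting set problem. Section~\ref{s4} estimates the flow into its last station and proves the main result, Proposition~\ref{main}. This states that stability is coNP-hard to decide with polynomially bounded integer rates, and that with binary rates the capacity is NP-hard to approximate even within an almost exponential factor.

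In Section~\ref{s5} we prove a finite-time estimate for the growth rate of the backlog in any acyclic network. It shows that hard instances need either very large rates or a very small growth rate. By Proposition~\ref{main}, each of these two features suffices.

\section{The network model}\label{s2}

Let $\env(t)$ be a Markov chain on $\{1,2\}$ that leaves state $i$ at rate $\eta_i>0$. Its stationary law is $\pi_i=\eta_{3-i}/(\eta_1+\eta_2)$. There are $d$ stations, with queue lengths $N(t)=(N_1(t),\dots,N_d(t))$ and total $|N(t)|$. While $\env(t)=i$, external customers arrive at station $j$ at rate $\lambda_j^{(i)}\ge0$, and a nonempty station $j$ sends its first customer to station $l$ at rate $\mu_{jl}^{(i)}\ge0$. Here $l=0$ denotes the exit.

All our networks are {\em acyclic}, meaning that $\mu^{(i)}_{jl}=0$ for $1\le l\le j$. The service rate of station $j$ is $\mu_j^{(i)}=\sum_l\mu_{jl}^{(i)}$. A bar denotes the average over $i$ with weights $\pi_i$, and we assume $\bar\mu_j>0$.

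The network is {\em stable} if the chain $(N(t),\env(t))$ has a stationary distribution. Its {\em capacity} $\theta^*$ is the supremum of the numbers $\theta$ such that the network is stable when all external arrival rates are multiplied by $\theta$.

We attach an independent Poisson clock to each arrival rate and each rate $\mu_{jl}^{(i)}$. A ring is {\em active} if its clock belongs to the current environment. It is {\em effective} if it actually moves a customer. Two copies of the network driven by the same active rings have the following standard properties.
\begin{description}
\item[(M)] If the first copy initially has at least as many customers as the second at every station, this remains true, and every ring effective in the second copy is effective in the first. The same holds if the first copy receives extra arrivals.
\item[(C)] The $\ell^1$ distance between the two states never increases.
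\end{description}
Indeed, a ring at station $j$ that is effective in only one copy reduces the discrepancy at $j$ by one, and changes at most one other coordinate by one.

Unless stated otherwise, the network starts empty and $\env(0)$ has law $\pi$. Let $A_j(s,t]$ count the customers entering station $j$ during $(s,t]$, and let $D_j(s,t]$ count the active rings of its service clocks. Then
\begin{equation}
N_j(t)=\sup_{0\le s\le t}\bigl\{A_j(s,t]-D_j(s,t]\bigr\}.
\label{refl}
\end{equation}
By (M), stability is equivalent to tightness of the laws of $N(t)$, and it is preserved when arrival rates decrease.

\subsection{Steady-state regime}

By (M) and the stationarity of the environment, $\Pb[N_j(t)>0,\env(t)=i]$ is nondecreasing in $t$. Hence the mean input rate of station $l$ increases to
$$
\alpha_l=\bar\lambda_l+\sum_{i,j}\mu^{(i)}_{jl}\lim_{t\to\infty}\Pb[N_j(t)>0,\env(t)=i].
$$
No customer visits a station twice, so $\alpha_l\le\sum_j\bar\lambda_j$. We call
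$$
\gamma=\sum_{j=1}^d(\alpha_j-\bar\mu_j)^+
$$
the {\em growth rate}, a name justified by Proposition~\ref{finite} below. The next statement is the classical criterion of Loynes~\cite{Lo}, in the form that we need.

\begin{proposition}\label{loynes}
If $\alpha_j<\bar\mu_j$ for all $j$, the network is stable. In all cases $\E|N(t)|\ge\gamma t$, and the network is unstable if $\gamma>0$.
\end{proposition}
\begin{proof}
Extend the environment and the clocks to the real line, and start empty at time $-t$. By (M), the input of station $j$ increases, as $t\to\infty$, to a stationary ergodic point process $A_j^\infty$ of intensity $\alpha_j$. By (\ref{refl}), the queue at time 0 is at most $\sup_{s\ge0}\{A_j^\infty(-s,0]-D_j(-s,0]\}$. This is almost surely finite if $\alpha_j<\bar\mu_j$, which gives tightness.

The derivative of $\E|N(t)|$ is $\sum_j\bar\lambda_j$ minus the mean exit rate, so it is nonincreasing. Its limit is $\sum_j(\alpha_j-\beta_j)$, where $\beta_j\le\min(\alpha_j,\bar\mu_j)$ is the limiting output rate of station $j$. Thus $\E|N(t)|\ge\gamma t$. In a stable network $|N(t)|/t\to0$ in probability. It also tends to 0 in mean, because the number of arrivals divided by $t$ is bounded in $L^2$ for $t\ge1$. Hence stability forces $\gamma=0$.
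\end{proof}

If the routing probabilities do not depend on the environment, then the $\alpha_j$ of a stable network solve the averaged traffic equations. In general they depend on the environment in which each server does its work.

\subsection{Two and three stations}

For $0\le x\le1$, the {\em $x$-average} is the ordinary Jackson network whose rates are $x$ times those of environment 1 plus $1-x$ times those of environment 2. The values $x=0,1$ give the frozen networks, and $x=\pi_1$ gives the averaged network.

\begin{proposition}\label{small}
(a) Let $d=2$, and let station 1 have positive arrival and service rates in both environments. If the $x$-averages with $x=0,1,\pi_1$ are stable, then the alternating network is stable.

(b) There is an unstable network with $d=3$ all of whose $x$-averages are stable.
\end{proposition}
\begin{proof}
(a) Station 1 is the queue of \cite{DGKN}. Put $\rho_i=\lambda_1^{(i)}/\mu_1^{(i)}<1$ and $\rho=\bar\lambda_1/\bar\mu_1<1$, and let $z_i$ be the steady-state probability that it is empty given $\env=i$. The formula for $q_{0,i}$ in the proof of \cite[Proposition~1]{DGKN} says that $z_i$ is proportional to $1/(1-\xi\rho_{3-i})$, where $\xi\in(0,1)$ is a root of a cubic. Hence $z_i$ is proportional to
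$$
1-\xi\rho_i=(1-\xi)+\xi(1-\rho_i).
$$
The vectors $(z_1,z_2)$, $(1-\rho_1,1-\rho_2)$ and $(1-\rho,1-\rho)$ all satisfy $\sum_i\pi_i\mu_1^{(i)}z_i=\bar\mu_1-\bar\lambda_1$. Therefore $1-z_i=s\rho_i+(1-s)\rho$ for some $s\in(0,1)$, and
$$
\alpha_2=s\sum_i\pi_i\bigl(\lambda_2^{(i)}+\mu_{12}^{(i)}\rho_i\bigr)+(1-s)\bigl(\bar\lambda_2+\bar\mu_{12}\rho\bigr)<\bar\mu_2 .
$$

(b) Customers arrive only at station 1 and only in environment 1, at rate 1. The service rates are $2$, $200$ and $1/6$ in both environments. A customer served at station 1 or 2 proceeds to the next station in environment 2, and exits in environment 1. In the $x$-average, station 3 has input rate $x(1-x)^2\le4/27<1/6$, and the other stations are underloaded too.

Take $\eta_1=\eta_2=9$. The first two stations form a stable network. In its steady state let $u_i=\Pb[N_1>0,\env=i]$, so that $u_1+u_2=1/4$. The balance equation of the event $\{N_1=0,\env=2\}$ gives
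$$
9(u_1-u_2)=2\,\Pb[N_1=1,\env=2]\le2u_2 .
$$
Hence $\alpha_2=2u_2\ge9/40$. A customer who exits from station 2 was already there at the last switch from 2 to 1. Such switches have rate $9/2$. Moreover, $N_2$ is dominated by an $M/M/1$ queue with rates $2$ and $200$ that is independent of the environment and has mean $1/99$. Thus $\alpha_3\ge9/40-1/22>1/6$.
\end{proof}

\section{A network for the hitting set problem}\label{s3}

Given nonempty sets $S_1,\dots,S_m$ with union $\{1,\dots,n\}$, let $\tau$ be the least size of a set that meets all of them. We use the following theorem of Bellare {\em et al.}~\cite{BGLR}, usually stated for the equivalent set cover problem (see also Dinur and Steurer~\cite{DS}):
\begin{quote}
For every constant $\kappa>1$, given the sets and an integer $k$, it is NP-hard to distinguish $\tau\le k$ from $\tau\ge\kappa k$.
\end{quote}
We take $\kappa=40$. We may assume $m\ge2$ and $2\le k\le n$, and we set
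$$
h=40k,\qquad K=h+1,\qquad \eta_1=\eta_2=1 .
$$

\subsection{Stations and rates}

The last station $F$ has a rate $\nu$ to the exit in both environments. Every other station is of one of two types.
\begin{description}
\item{-} A {\em buffer} does not serve in environment 1, and has a {\em fast} clock in environment 2.
\item{-} A {\em gate} has one or more fast clocks in environment 1, and at most one {\em slow} clock in environment 2.
\end{description}
All fast clocks have the same rate $M$. Buffers and gates in series imitate a shift register with a two-phase clock. The layout is
$$
I\ \to\ G\ \to\ \text{lines }(e,v)\ \to\ C_1,\dots,C_m\ \to\ H\ \to\ \text{filter}\ \to\ F .
$$
External customers arrive only at the buffer $I$ and only in environment 1, at rate $a$. For each $e\le m$ and $v\in S_e$, the {\em line} $(e,v)$ consists of $2Kv-1$ stations in series. They are alternately buffers and gates, beginning and ending with a buffer. The {\em filter} consists of $h$ pairs (buffer, gate) in series. The clocks are as follows.

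\begin{center}
\begin{tabular}{lll}
\hline
station & fast clock leads to & slow clock\\
\hline
buffer $I$ & $G$ & none\\
gate $G$ & start of each line (one clock each) & rate $b$, to the exit\\
in line $(e,v)$ & next station, or $C_e$ if last & none\\
gate $C_e$ & exit & rate $2c$, to $H$\\
gate $H$ & start of the filter & rate $(2m-1)c$, to the exit\\
filter buffer & next gate & none\\
filter gate & next buffer, or $F$ if last & rate $w^4$, to the exit\\
\hline
\end{tabular}
\end{center}

The network is acyclic. Its number $d$ of stations does not depend on the rates, is polynomial in $n$ and $m$, and satisfies $d\ge2Kn+2h+m$. There are at most $d$ lines and at most $2d$ fast clocks. We fix integers $w,c$ and the remaining parameters so that
\begin{equation}
w\ge(100d)^3,\quad c\ge w^6,\quad b=cw^5,\quad M=c^2w^{16},\quad 0<a\le cw^3 .
\label{par}
\end{equation}
Every station $j\ne F$ has $\alpha_j\le a/2<M/2\le\bar\mu_j$. By Proposition~\ref{loynes}, the network is therefore stable if $\alpha_F<\nu$ and unstable if $\alpha_F>\nu$. Note that $\alpha_F$ does not depend on $\nu$.

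A {\em cycle} consists of a sojourn in environment 1, its {\em phase 1}, and the next sojourn in environment 2, its {\em phase 2}. The cycles, with their rings, are independent and identically distributed. A cycle is a {\em burst} if its external arrivals outnumber the active rings of the slow clock of $G$.

The construction can be interpreted as follows. Bursts are rare, and each leaves a large batch at $G$. Part of this batch reaches $C_e$ along the line $(e,v)$ exactly $Kv$ cycles later. The gate $H$ is overloaded only if all of $C_1,\dots,C_m$ are working. This happens when the elements $v$ for which a burst occurred $Kv$ cycles ago form a hitting set. The filter removes the few customers that $H$ passes on at other times. Thus the flow into $F$ is governed by the least number of bursts needed, which is $\tau$.

\subsection{Regular cycles}

In this section and the next, all rings considered are active. A clock of rate $r$ rings during a phase a geometric number of times, with values in $\{0,1,\dots\}$ and mean $r$. Such a variable is less than an integer $x$ with probability at most $x/r$. By the memoryless property, a burst has probability
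\begin{equation}
p=\frac{a}{1+a+b},
\label{burst}
\end{equation}
and, given a burst, the excess of arrivals is 1 plus a geometric variable of mean $a$.

The {\em slow events} are the external arrivals, the rings of slow clocks and the ends of phases. Their total rate is at most $2b$. A cycle is {\em regular} if, in each of its phases, every fast clock of that phase rings at least $b$ times before the first slow event. By (\ref{par}),
\begin{equation}
\Pb[\text{a given cycle is not regular}]\le 2d\cdot b\cdot\frac{2b}{M}\le w^{-5}.
\label{irreg}
\end{equation}
The {\em population} is the number of customers at stations other than $F$. Gates receive no customers in phase 1, and buffers receive none in phase 2. This gives the following property.
\begin{description}
\item[(R)] In a regular cycle during which the population is at most $b$, all gates are emptied in phase 1, and all buffers are emptied in phase 2 before any slow clock rings.
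\end{description}

\begin{proposition}\label{pop}
For any fixed block of at most $5d$ consecutive cycles, let $X^*$ be the population at its start plus the number of external arrivals during it. Then
$$
\Pb[X^*>b]\le e^{-w},\qquad \E[(X^*)^2]\le c^2w^8 .
$$
\end{proposition}
\begin{proof}
Let $X_t$ be the population at the start of cycle $t$. Let $A$ count the arrivals in the $d$ cycles $t,\dots,t+d-1$, and let $\Gamma$ be the event that these cycles are all regular.

Consider a copy of the network that keeps only $\min(X_t,b)$ of the customers and receives no arrivals. On $\Gamma$, each of its customers moves in every cycle by (R), so all of them reach $F$ or the exit. By (M), at least as many do so in the original network. Hence
$$
X_{t+d}\le(X_t-b\,{\bf 1}_\Gamma)^++A,
$$
where $(A,\Gamma)$ is independent of $X_t$. Put $s=1/(10dcw^3)$. Then
$$
\E e^{2sA}=[1-a(e^{2s}-1)]^{-d}\le\Bigl(1-\frac1{4d}\Bigr)^{-d}\le\frac43 .
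$$
Since $sb=w^2/(10d)$, the Cauchy--Schwarz inequality and (\ref{irreg}) give
$$
\E e^{sX_{t+d}}\le\tfrac43+\Bigl[\tfrac43e^{-sb}+\bigl(\tfrac43dw^{-5}\bigr)^{1/2}\Bigr]\E e^{sX_t}\le2+\tfrac12\,\E e^{sX_t}.
$$
For $t\le d$ we have $\E e^{sX_t}\le4/3$, so $\E e^{sX_t}\le4$ for all $t$. Therefore $\E e^{sX^*}\le4(4/3)^5<17$. It follows that $\Pb[X^*>b]\le17e^{-sb}\le e^{-w}$ and $\E[(X^*)^2]\le34/s^2\le c^2w^8$.
\end{proof}

Let $Y_t$ be the number of customers entering $F$ in cycle $t$. The end of cycle $t$ is determined by the environment and differs from time $2t$ by $O(\sqrt t)$ in mean. Entries into $F$ are rings of a single Poisson clock, independent of the environment. Hence
\begin{equation}
\alpha_F=\lim_{t\to\infty}\frac1{2t}\sum_{r=1}^t\E Y_r .
\label{cesaro}
\end{equation}
It therefore suffices to bound $\E Y_t$ for large $t$. In doing so we renumber the cycles as convenient.

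\section{Analysis of the stability problem}\label{s4}

\subsection{Flow into the last station}

We treat the two kinds of instances separately.

\subsection*{$\bullet$ Case $\tau\le k$}

\begin{proposition}\label{yes}
Assume (\ref{par}). If $\tau\le k$ and $a=cw^2$, then $\alpha_F\ge cw^{-4k}$.
\end{proposition}
\begin{proof}
Let $U$ be a hitting set with $|U|\le k$, and choose $v(e)\in U\cap S_e$ for each $e$. Consider the block of cycles $-Kn,\dots,h+1$. Let $\Omega$ be the event that cycle $-Kv$ is a burst for every $v\in U$, and let $L_v$ be the excess of arrivals in that cycle. By (\ref{burst}) we have $p\ge1/(2w^3)$, so $\Pb[\Omega]\ge(2w^3)^{-k}$.

In each cycle, the lines selected by the successive fast rings of $G$ can be read from an infinite sequence of independent uniform labels. Let $Z_e$ count the labels equal to $(e,v(e))$ among the first $L_{v(e)}$ labels of cycle $-Kv(e)+1$. A thinned geometric variable is geometric. Given $\Omega$, therefore, $Z_e$ stochastically dominates a geometric variable of mean $a/d$.

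Let $V$ be the length of phase 2 of cycle 0. Let $P_e$ and $P_H$ count the slow rings of $C_e$ and $H$ in that phase, and put $\Delta=\sum_eP_e-P_H$. Then $\Delta-cV$ has mean 0 and variance $(4m-1)c$. For $1\le r\le h$, let $Q_r$ count the slow rings of the $r$-th filter gate in cycle $r$. Given $\Omega$, the following events have at most the stated probabilities:
$$
\begin{array}{ll@{\qquad}ll}
V<1/2: & 0.4, & \Delta<cV-c/8: & 256m/c,\\[2pt]
\sum_rQ_r>c/8: & 8h/w^2, & \max_eP_e>cw: & 2m/w,\\[2pt]
\min_eZ_e<cw: & md/w, & X^*>b: & e^{-w}(2w^3)^k.
\end{array}
$$
Also, by (\ref{irreg}) and the independence of the cycles, the conditional probability that some cycle of the block is not regular is at most $5dw^{-5}/p\le10d/w^2$. Every bound except the first is below $0.01$. So, with conditional probability at least $1/2$, none of these seven events occurs.

In that case (R) applies throughout the block. For $v\in U$, the gate $G$ holds at least $L_v$ customers at the end of cycle $-Kv$. At least $Z_e$ customers then enter the line $(e,v(e))$ in phase 1 of cycle $-Kv(e)+1$. They advance one station per phase, and reach $C_e$ in phase 2 of cycle 0, before any slow ring. Since $Z_e\ge P_e$, all slow rings of all $C_e$ in that phase are effective. Thus $H$ ends cycle 0 with at least $\Delta\ge3c/8$ customers. This batch meets the $r$-th filter gate in cycle $r$, and so
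$$
Y_{h+1}\ge\Delta-\sum_rQ_r\ge c/4 .
$$
By (\ref{cesaro}), $\alpha_F\ge(c/16)(2w^3)^{-k}\ge cw^{-4k}$.
\end{proof}

\subsection*{$\bullet$ Case $\tau\ge40k$}

With polynomially bounded rates, irregular cycles are far more frequent than the event $\Omega$ above, so they cannot be discarded. We show that it takes at least $h$ exceptional cycles to imitate a hitting set, or to carry a small batch through the filter.

\begin{proposition}\label{no}
Assume (\ref{par}). If $\tau\ge40k$, then $\alpha_F\le cw^{-6k}$.
\end{proposition}
\begin{proof}
Call a cycle {\em marked} if it is not regular, or is a burst, or if the slow clock of some filter gate rings fewer than $w^2$ times in it. Cycles are marked independently, each with probability at most $w^{-5}+w^{-2}+hw^{-2}\le1/w$.

Call a cycle {\em noisy} if, for some $e$ and some final segment of its phase 2, the slow rings of the gates $C_{e'}$ with $e'\ne e$ outnumber those of $H$ by at least $w$. For fixed $e$, these rings read backwards form a simple random walk whose upward and downward probabilities have ratio $(2m-2)/(2m-1)$. Hence a cycle is noisy with probability at most $me^{-w/(2m)}$.

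Consider the block of cycles $-4d,\dots,0$. Suppose that $X^*\le b$, that no cycle of the block is noisy, and that fewer than $h$ are marked. We show in four steps that $Y_0=0$.

\smallskip
{\em Step 1: delays.} A customer in a line or in the filter moves at most once per phase. For a customer in a line, at some $C_e$ or in the filter, call a phase a {\em miss} if the fast clock of the customer's station is active in it and the customer is still at that station when it ends. Each miss delays the customer by one cycle. A customer has at most one miss per cycle, and by (R) has none in the regular cycles of the block. So every customer has fewer than $h$ misses in the block.

\smallskip
{\em Step 2: for each $t\in[-3d,0]$, some $C_e$ is empty throughout phase 2 of cycle $t$.} Suppose that a customer who came along the line $(e,v)$ is at $C_e$ at some moment of that phase, after $r$ misses. Then this customer was at $G$ at the end of cycle $t'=t-Kv-r$. If $r\ge h$, the last $h$ misses would lie in the cycles $t-Kv-h,\dots,t$, which belong to the block. Hence $r<h$ by Step 1.

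One of the cycles $t'-1$ and $t'$ is marked. Otherwise $I$ is empty at the start of cycle $t'$, the gate $G$ is emptied in its phase 1, and all its arrivals leave $G$ through the slow clock in its phase 2. Consequently the interval
$$
J_v=[t-Kv-h,\ t-Kv]
$$
contains a marked cycle. Since $K=h+1$, the intervals $J_1,\dots,J_n$ are disjoint. So fewer than $h\le\tau$ elements $v$ have a marked cycle in $J_v$. Some $S_e$ contains none of these elements, and the corresponding $C_e$ is empty.

\smallskip
{\em Step 3: from cycle $-h$ to cycle $0$, the filter holds at most $w^2$ customers.} By Step 2 and the absence of noisy cycles, the content of $H$ grows by at most $w$ over phase 2 of each cycle $t\in[-3d,0]$. Choose an unmarked cycle $t_0\in[-3d,-3d+h-1]$. The gate $H$ is empty at the end of its phase 1. Therefore at most $3dw\le w^2$ customers enter the filter in the cycles $t_0+1,\dots,0$. By Step 1, those who entered earlier have left by the end of cycle $t_0+2h$, and $t_0+2h<-h$.

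\smallskip
{\em Step 4: the filter is cleared.} Choose an unmarked cycle $t_1\in[-h,-1]$. In its phase 2 all filter buffers are emptied, and afterwards each filter gate has at least $w^2$ slow rings. By Step 3, the filter is empty at the end of cycle $t_1$. A customer who enters it later needs $2h$ further moves to reach $F$, and cannot arrive there before cycle $t_1+1+h\ge1$. Thus $Y_0=0$.

\smallskip
Since $m,h\le d\le w^{1/3}/100$, our suppositions fail with probability at most
$$
e^{-w}+5dm\,e^{-w/(2m)}+(5d/w)^h\le3w^{-2h/3}\le w^{-h/2}.
$$
In all cases $Y_0\le X^*$. Proposition~\ref{pop} and the Cauchy--Schwarz inequality give
$$
\E Y_0\le cw^{4-h/4}=cw^{4-10k}\le cw^{-6k},
$$
and (\ref{cesaro}) completes the proof.
\end{proof}

\subsection{Hardness of stability and of capacity}

We can now prove the main result.

\begin{proposition}\label{main}
Consider acyclic networks in two alternating environments, with $\eta_1=\eta_2=1$ and nonnegative integer rates $\lambda_j^{(i)}$, $\mu_{jl}^{(i)}$.
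\begin{description}
\item{(a)} It is NP-hard to distinguish networks with $\gamma\ge2^{-d}$ from stable networks, even if all rates are bounded by a fixed polynomial in the number $d$ of stations. In particular, deciding stability is coNP-hard in the strong sense.
\item{(b)} For rates written in binary, it is NP-hard to distinguish networks with $\gamma\ge1$ from stable networks.
\item{(c)} For rates written in binary and every fixed $\delta\in(0,1)$, it is NP-hard to approximate $\theta^*$ within a factor $2^{L^{1-\delta}}$, where $L$ is the input length.
\end{description}
\end{proposition}
\begin{proof}
(a) Let $w=2^q$ be the least power of 2 allowed by (\ref{par}), and take $c=w^6$, $a=cw^2$ and $\nu=1$. Put $\ell=q(5k-6)\ge1$, so that $2^{-\ell}=cw^{-5k}$.

Add $\ell$ new stations in series, with the same rates in both environments. The first has external arrivals at rate 1. Each has a clock of rate 1 leading to $F$, and a clock of rate 1 leading to the next new station, or to the exit if it is the last. They form a stable Jackson network that sends a flow $\sum_{r=1}^{\ell}2^{-r}=1-2^{-\ell}$ to $F$, and they do not affect the other stations.

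If $\tau\le k$, Proposition~\ref{yes} gives $\gamma\ge cw^{-4k}-2^{-\ell}\ge2^{-\ell}$, and $\ell$ is less than the new number of stations. If $\tau\ge40k$, Proposition~\ref{no} gives $\alpha_F\le1-2^{-\ell}+cw^{-6k}<1$, so the network is stable. The largest rate is $M=w^{28}$, which is polynomial in $d$.

(b) Take any $w=2^q$ allowed by (\ref{par}), with $q$ polynomial in $d$. Put $c=w^{6k}$, $a=cw^2$ and $\nu=w^k$. If $\tau\le k$, then $\alpha_F\ge w^{2k}\ge\nu+1$, so $\gamma\ge1$. If $\tau\ge40k$, then $\alpha_F\le1<\nu$, so the network is stable. The input length is $L=O(d^3q)$.

(c) In the network of (b), $\tau\le k$ implies $\theta^*\le1$. Proposition~\ref{no} still applies when $a$ is multiplied by $w$, so $\tau\ge40k$ implies $\theta^*\ge2^q$. Take $q=d^r$, with an integer $r$ such that $(r+3)(1-\delta)<r$. For large $d$ we have $L^{1-\delta}<q/2$, and an approximation within $2^{L^{1-\delta}}$ separates the two cases.
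\end{proof}

Part (a) also restricts the way in which stability can be proved.

\begin{corollary}
Unless $\mathrm{NP}=\mathrm{coNP}$, there is no system of certificates, of polynomial size and checkable in polynomial time, that certifies exactly the stable networks of Proposition~\ref{main}(a).
\end{corollary}

This applies, for instance, to any family of Lyapunov functions with short descriptions and efficiently checkable drift conditions.

We add two remarks on (b) and (c). First, the averaged network is stable in both cases of the reduction. There a customer passes from $C_e$ to $H$ with probability at most $2c/M$, so the flow into $F$ is at most $ac/M<1$.

Second, (b) and (c) remain true if all arrival and service rates must be positive, as in \cite{DGKN}. Add 1 to every $\lambda_j^{(i)}$ and every $\mu_{j0}^{(i)}$. Apply (C) with the service at $F$ suppressed. Each extra ring then changes the cumulative input of $F$ by at most one. For multipliers $\theta\le w$, this changes $\alpha_F$ by at most $2dw<\nu/2$, and the other stations remain underloaded. Both gaps therefore persist.

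\section{Finite-time approximation of the growth rate}\label{s5}

We return to an arbitrary acyclic network. Choose the unit of time so that $\eta=\eta_1+\eta_2\ge1$. Let the {\em total rate} $R$ be $\eta$ plus the sum of all arrival and service rates in both environments. The next estimate needs no assumption on how close the stations are to saturation.

\begin{proposition}\label{finite}
For an acyclic network started empty, with a stationary environment, and for all $t\ge1$,
$$
0\le\frac{\E|N(t)|}{t}-\gamma\le30\,dR\,t^{-1/3},\qquad
{\rm Var}\,|N(t)|\le64R^2t .
$$
\end{proposition}
\begin{proof}
The lower bound is in Proposition~\ref{loynes}. Generate the environment by a Poisson process of rate $\eta$ on the real line, at whose points it is reset to an independent value with law $\pi$. The resets and all the clocks together form one Poisson process, with intensity measure $\Lambda$, say. The Poincar\'e inequality \cite[Theorem~18.7]{LP} states that a square integrable functional $f$ of this process satisfies
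$$
{\rm Var}\,f\le\E\int(\nabla_zf)^2\,\Lambda(dz),
$$
where $\nabla_zf$ is the change in $f$ caused by adding the point $z$.

Let $W_j(s)=A_j(0,s]-D_j(0,s]$, for $s\le t$. By acyclicity, $A_j(0,s]$ is the $j$-th coordinate of the network with service at $j$ suppressed. By (C), activating or deactivating one ring changes it by at most 2, and so changes $W_j(s)$ by at most 3.

A reset added at time $u$ can change the activity only of rings between $u$ and the next reset. The number of these rings in $[0,s]$ has second moment at most $3(R/\eta)^2$ if $0\le u\le s$, and at most $3(R/\eta)^2e^{\eta u}$ if $u<0$. Therefore
$$
{\rm Var}\,W_j(s)\le9\bigl(Rs+3R^2s+3R^2\bigr)\le64R^2t .
$$
The same argument applies to $|N(t)|$.

Divide $[0,t]$ into $J=\lceil t^{1/3}\rceil$ equal intervals. Within each, $W_j$ changes by at most the number of rings, which is Poisson with mean at most $Rt/J$. Its expectation changes by at most $Rt/J$. Bounding maxima by sums of squares, we obtain
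$$
\E\sup_{s\le t}|W_j(s)-\E W_j(s)|\le8R\sqrt{Jt}+2Rt/J+\sqrt{Rt}\le15R\,t^{2/3}.
$$
The mean input rate of station $j$ never exceeds $\alpha_j$, so $\E[W_j(t)-W_j(s)]\le(\alpha_j-\bar\mu_j)^+t$. By (\ref{refl}),
$$
\E N_j(t)\le(\alpha_j-\bar\mu_j)^+t+30R\,t^{2/3}.
$$
Summing over $j$ gives the upper bound.
\end{proof}

\begin{corollary}
Let $0<\varepsilon\le1$ and $t=(60dR/\varepsilon)^3$. For every acyclic network, one simulation run up to time $t$ gives $\bigl||N(t)|/t-\gamma\bigr|\le\varepsilon$ with probability at least $0.99$, using at most $Rt$ events on average. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm achieves this accuracy in time polynomial in $(d,R,\log(1/\varepsilon))$, or in time polynomial in $(d,\log R,1/\varepsilon)$, even for integer rates.
\end{corollary}
\begin{proof}
The bias is at most $\varepsilon/2$. By Chebyshev's inequality, a deviation of $\varepsilon/2$ from the mean has probability at most $256R^2/(t\varepsilon^2)<0.01$. The two impossibility claims follow from Proposition~\ref{main}(a) with $\varepsilon=2^{-d}/3$, and from Proposition~\ref{main}(b) with $\varepsilon=1/3$.
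\end{proof}

\section*{Concluding remarks}

For one queue in two alternating environments, stability is the linear inequality (\ref{crit}). For two acyclic stations, the loads can still be read from the closed form of \cite{DGKN}. With three stations, the stability of all averages of the two environments no longer suffices. With an arbitrary number of stations and alternating routing, there is no polynomial-time criterion unless $\mathrm{P}=\mathrm{NP}$.

The growth rate can nevertheless be estimated efficiently when both the total rate and the inverse accuracy are polynomially bounded. The problem becomes hard as soon as either is allowed to be exponential. Our construction uses long routes and rates that grow with the number of stations. We do not know whether stability remains hard when the route length, or all the rates, are bounded by an absolute constant.

\begin{thebibliography}{99}

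\bibitem{BF} F. Baccelli, S. Foss, Ergodicity of Jackson-type queueing networks, {\em Queueing Systems} 17 (1994) 5--72.

\bibitem{BGLR} M. Bellare, S. Goldwasser, C. Lund, A. Russell, Efficient probabilistically checkable proofs and applications to approximation, {\em Proc.\ 25th ACM STOC} (1993) 294--304.

\bibitem{CHX} D. Cappelletti, A. Howells, C. Xu, Stability of randomly switching stochastic reaction networks with asymptotically linear transition rates, arXiv:2507.09421.

\bibitem{DGKN} A. Di Crescenzo, V. Giorno, B. Krishna Kumar, A.G. Nobile, $M/M/1$ queue in two alternating environments and its heavy traffic approximation, {\em J. Math.\ Anal.\ Appl.} 465 (2018) 973--1001; arXiv:2103.10999.

\bibitem{DS} I. Dinur, D. Steurer, Analytical approach to parallel repetition, {\em Proc.\ 46th ACM STOC} (2014) 624--633.

\bibitem{Ga} D. Gamarnik, On deciding stability of constrained homogeneous random walks and queueing systems, {\em Math.\ Oper.\ Res.} 27 (2002) 272--293.

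\bibitem{GK} D. Gamarnik, D. Katz, On deciding stability of multiclass queueing networks under buffer priority scheduling policies, {\em Ann.\ Appl.\ Probab.} 19 (2009) 2008--2037.

\bibitem{Ja} J.R. Jackson, Networks of waiting lines, {\em Oper.\ Res.} 5 (1957) 518--521.

\bibitem{KDO} R. Krenzler, H. Daduna, S. Otten, Jackson networks in nonautonomous random environments, {\em Adv.\ Appl.\ Probab.} 48 (2016) 315--331.

\bibitem{LP} G. Last, M. Penrose, {\em Lectures on the Poisson Process}, Cambridge University Press, 2017.

\bibitem{LMR} S.D. Lawley, J.C. Mattingly, M.C. Reed, Sensitivity to switching rates in stochastically switched ODEs, {\em Commun.\ Math.\ Sci.} 12 (2014) 1343--1352.

\bibitem{Lo} R.M. Loynes, The stability of a queue with non-independent inter-arrival and service times, {\em Proc.\ Cambridge Philos.\ Soc.} 58 (1962) 497--520.

\bibitem{MPW} M. Mandjes, B. Patch, N. Walton, Detecting Markov chain instability: a Monte Carlo approach, arXiv:1608.03257.

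\bibitem{YN} U. Yechiali, P. Naor, Queuing problems with heterogeneous arrivals and service, {\em Oper.\ Res.} 19 (1971) 722--734.

\bibitem{Zh} Y. Zhu, Markovian queueing networks in a random environment, {\em Oper.\ Res.\ Lett.} 15 (1994) 11--17.

\end{thebibliography}
\end{document}
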